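# Closed forms and lower bounds for the ratio of the extreme eigenvalues of a beta-Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Jack polynomial series for the null distribution of the ratio of the extreme eigenvalues of a beta-Wishart matrix can be simplified. Let the data matrix be $m\times n$ with $m\ge n\ge2$. For every positive integer $\beta$, the distribution function is elementary. It is rational if $\beta(m-n+1)$ is even. Otherwise it is algebraic of degree exactly $2^{n-1}$ when $n$ is odd, and it involves $n-2$ arctangents, a number that cannot be reduced, when $n$ is even. In contrast, suppose that $n\ge3$ and that $\beta$ is irrational or has denominator greater than $mn^5$. Then the least order of an algebraic differential equation for the density is $n(n-1)/2$, and the density cannot be built from solutions of linear equations of smaller order. The distribution function is elementary for all $m$ and $n$ if and only if $\beta$ is an integer.

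## 1. Introduction

The ratio of the largest to the smallest nonzero eigenvalue of a Wishart matrix is a statistic for the sphericity test, and its square root is the condition number of a Gaussian matrix. Sugiyama [18] expanded its null density in products of zonal polynomials. Shimizu and Hashiguchi [16] extended the expansion to singular beta-Wishart matrices and made it computable through an algorithm for multiplying Jack polynomials. Their series is infinite and has to be truncated.

The difficulty of the problem depends on $p=\beta(m-n+1)/2-1$. When $\beta$ and $p$ are integers, it is well known that the integrals can be evaluated in finite terms; see Krishnaiah and Schuurmann [11] and Matthaiou et al. [12] for the real and complex cases. For real matrices with $m-n$ even, and so for all real square matrices, $p$ is a half-integer. Here Edelman [8] found the distribution for $n=2$, and Anderson and Wells [1] gave series for general sizes. Chiani [5] expressed the probability that all eigenvalues lie in an interval as a Pfaffian. Forrester, Kumar and Shen [10, (1.10)] discuss a form of the largest eigenvalue distribution that is linear in one error function. We know of no earlier elementary formula for the ratio in this case for general $n$, nor of a lower bound on the complexity of such a formula.

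In this paper, we obtain elementary formulas for all positive integers $\beta$, prove that they are optimal, and show that they do not extend to general $\beta$. Section 2 contains two integration formulas. In Section 3, we derive the closed forms and the exact degree, number of square roots, or number of arctangents that they require. In Section 4, we prove the lower bound $n(n-1)/2$ for $n\ge3$ and $\beta$ irrational or of large denominator. We do not classify the remaining rational values of $\beta$, and an example shows that exceptions occur among them. Explicit formulas and numerical values are given in Section 5.

## 2. Probability that the eigenvalues lie in an interval

Let $m\ge n\ge2$ be integers and let $\ell_1>\dots>\ell_n$ be the nonzero eigenvalues of $W\sim W_m^\beta(n,\sigma^2I_m)$. After rescaling, their joint density is proportional to
$$
\Psi(y)=\prod_{i=1}^ny_i^pe^{-y_i}\prod_{i<j}(y_j-y_i)^\beta,\qquad 0<y_1<\dots<y_n .
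$$
See [16] for $\beta=1,2,4$, and Dumitriu and Edelman [7] for a matrix model with any $\beta>0$. The nonsingular case follows by exchanging the dimension and the sample size.

For $t>1$, put $G(t)=\Pr(\ell_1/\ell_n\le t)$ and $g=G'$. The distribution function in [16] is $F(x)=G(1/(1-x))$. Let $Z(A,B)$ be the integral of $\Psi$ over $A<y_1<\dots<y_n<B$, and let $Z_\infty=Z(0,\infty)$. Conditioning on the smallest eigenvalue gives
$$
Z_\infty G(t)=\int_0^\infty(-\partial_AZ)(A,tA)\,dA. \tag{1}
$$

**Definition 1.** The *differential order* of $g$ is the transcendence degree of $\mathbb C(t)(g,g',g'',\dots)$ over $\mathbb C(t)$. Equivalently, it is the least $r$ for which $g$ satisfies a nontrivial polynomial equation $P(t,g,\dots,g^{(r)})=0$.

Adjoining an exponential, a logarithm, an arctangent or an indefinite integral to a differential field raises its transcendence degree by at most one. Hence the differential order is a lower bound for the number of such operations in any formula for $G$.

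In the rest of this section, $\beta$ is a positive integer, so $\Psi$ is defined for unordered positive arguments. We write
$$
S_k=\int_{0<x_1<\dots<x_k}\prod_{i<j}(x_j-x_i)^\beta\, e^{-\sum x_i}\,dx>0,\qquad S_0=1 .
$$
The first lemma is a case of the composition rule for iterated integrals of Chen [4].

**Lemma 1.** *For $k+l=n$, let $Z_{kl}$ be the integral of $\Psi$ over $A<y_1<\dots<y_k$ and $y_{k+1}>\dots>y_n>B$. Then $Z=\sum_{k+l=n}(-1)^lZ_{kl}$.*

*Proof.* Put $y_0=A$ and $y_{n+1}=B$. Let $U_j$ be the set on which $y_0,\dots,y_{n+1}$ increases up to index $j$ and then decreases. Up to a null set, the domain of $Z_{kl}$ is the disjoint union of $U_k$ and $U_{k+1}$. The alternating sum telescopes, $U_0$ is empty, and $U_{n+1}$ is the domain of $Z$. ∎

Now suppose that $p$ is a half-integer. Then $\beta$ is odd, $m-n$ is even and $p\ge-1/2$. Put
$$
w(y)=y^{-1/2}e^{-y},\qquad E=E(A,B)=\int_A^Bw(y)\,dy .
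$$
Let $V$ be the span of the *monomials* $y^jw(y)$ up to a sufficiently large degree. Since $\Psi$ is antisymmetric, it is an integer combination of determinants $\det(f_i(y_j))$ of monomials. Thus an alternating $n$-form on $V$ can be evaluated at $\Psi$.

In the exterior algebra of $V^*$, define
$$
\delta_y(f)=f(y),\qquad \chi(f)=\frac1{\sqrt\pi}\int_0^\infty f,\qquad u_y(f)=\int_y^\infty\{f-\chi(f)w\},
$$
$$
s_y=\int_y^\infty\{2w(x)\chi-u_x'\}\wedge u_x\,dx .
$$
Then $\delta_y=w(y)\chi-u_y'$. On monomials, $\chi$ is rational, and integration by parts shows that $u_y$ takes values in $y^{1/2}e^{-y}\mathbb Q[y]$. The half-integer powers cancel in the last integrand, so $s_y$ takes values in $e^{-2y}\mathbb Q[y]$.

Finally, let $\omega=\sum_{k\ge0}\omega_k$, where $\omega_0=1$ and
$$
\omega_k(A,B)=\int_{A<y_1<\dots<y_k<B}\delta_{y_1}\wedge\dots\wedge\delta_{y_k}\,dy .
$$
Then $Z=\omega_n(\Psi)$. The next lemma is a factorized form of the Pfaffian formula of de Bruijn [3]. We omit the symbol $\wedge$.

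**Lemma 2.** $\ \omega(A,B)=(1+u_A)(1+E\chi)(1-u_B)\exp(s_A-s_B)$.

*Proof.* Both sides equal $1$ at $B=A$, and $\partial_B\omega=\omega\delta_B$. Write $u=u_B$ and $w=w(B)$. Two-forms are central, $\chi^2=u^2=0$, and $\chi=(1+E\chi)\chi$. Hence differentiating the right side replaces the factor $1-u$ by
$$
w\chi(1-u)-u'+(2w\chi-u')u=\delta_B+\delta_Bu=(1-u)\delta_B .
$$
Both sides therefore solve the same linear initial value problem. ∎

**Corollary 1.** *Let $p$ be a half-integer, and let $\varepsilon_k\in\{0,1\}$ be the parity of $k$. Then*
$$
Z=\sum_{k+l=n}P_{kl}\,e^{-kA-lB}+E\sum_{k+l=n-1}Q_{kl}\,e^{-kA-lB}, \tag{2}
$$
*with $P_{kl},Q_{kl}\in A^{\varepsilon_k/2}B^{\varepsilon_l/2}\mathbb Q[A,B]$. These coefficients do not involve $A$ if $k=0$, nor $B$ if $l=0$. The homogeneous part of highest degree of $Q_{kl}$ is a nonzero multiple of*
$$
A^{k(p+\beta)}B^{l(p+\beta)}(B-A)^{\beta kl}. \tag{3}
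$$
*Moreover, $Z_\infty\in\mathbb Q$ for even $n$, and $Z_\infty\in\sqrt\pi\,\mathbb Q$ for odd $n$.*

*Proof.* Expanding Lemma 2 gives (2). Since $u_0=0$, it also gives $\omega(0,\infty)=(1+\sqrt\pi\chi)e^{s_0}$, which proves the last assertion.

Letting $B\to\infty$ in Lemma 2 gives $\omega(A,\infty)\chi=(1+u_A)e^{s_A}\chi$. In each degree, $(1-u_B)e^{-s_B}$ and $(1+u_B)e^{s_B}$ agree up to sign. Hence
$$
Q_{kl}\,e^{-kA-lB}=\pm\{\omega_k(A,\infty)\,\chi\,\omega_l(B,\infty)\}(\Psi).
$$
The right side is $\pm\pi^{-1/2}$ times the integral of $\Psi$ over
$$
A<y_1<\dots<y_k,\qquad y_{k+1}>0,\qquad B<y_{k+2}<\dots<y_n .
$$
Shift the first group of variables by $A$ and the last group by $B$. Put $B=tA$ with $t>1$, and let $A\to\infty$. By dominated convergence, the quotient of $Q_{kl}$ by (3) tends to $\pm\pi^{-1/2}\Gamma(p+1)S_kS_l\ne0$. As $t>1$ is arbitrary, this identifies the highest part. ∎

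## 3. Optimal closed forms for integer β

We begin with integer $p$. The new point in this case is the exact degree.

**Theorem 1.** *Let $\beta$ be a positive integer and let $\beta(m-n+1)$ be even. Then $G\in\mathbb Q(t)$. Its poles are the points $-k/(n-k)$ for $1\le k\le n-1$, and their orders are exactly $np+1+\beta k(n-k)$. Hence the degree of $G$ is*
$$
(n-1)(np+1)+\frac{\beta n(n^2-1)}6 .
$$

*Proof.* In $Z_{kl}$, shift the first $k$ variables by $A$ and the others by $B$. This gives $Z_{kl}=H_{kl}(A,B)e^{-kA-lB}$ with $H_{kl}\in\mathbb Q[A,B]$, whose highest homogeneous part is
$$
\pm S_kS_l\,A^{kp}B^{lp}(B-A)^{\beta kl}.
$$
In particular, $Z_\infty=H_{n0}(0)$ is rational.

Insert Lemma 1 into (1). The term $k=0$ contributes $0$, and the term $l=0$ contributes $Z_\infty$. For $k,l\ge1$, a homogeneous part $h$ of degree $j$ of $kH_{kl}-\partial_AH_{kl}$ contributes
$$
(-1)^l\,\frac{j!\,h(1,t)}{(k+lt)^{j+1}},
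$$
which vanishes at infinity. For the highest part, $j=np+\beta kl$ and $h(1,-k/l)\ne0$. The points $-k/l$ are distinct, so no cancellation occurs. The degree is the sum of the orders of the poles. ∎

The next theorem covers all other cases with integer $\beta$.

**Theorem 2.** *Let $\beta$ be an odd positive integer and let $m-n$ be even.*

*(i) If $n$ is odd, there are nonzero $R_k\in\mathbb Q(t)$ such that*
$$
G(t)=\sum_{k=1}^{n-1}R_k(t)\sqrt{t^{\,n-k}\{k+(n-k)t\}}. \tag{4}
$$
*The degree of $G$ over $\mathbb C(t)$ is exactly $2^{n-1}$. In particular, $G$ cannot be obtained from rational functions with fewer than $n-1$ square roots.*

*(ii) If $n$ is even, put $c_k=k+(n-1-k)t$. There are $R_0\in\mathbb Q(\sqrt t)$ and nonzero $R_k\in\mathbb Q(t)$ such that*
$$
G(t)=R_0+\sum_{k=1}^{n-2}R_k(t)\sqrt{t^{\,n-1-k}c_k}\;T_k,\qquad T_k=\arctan\frac{(\sqrt t-1)\sqrt{c_k}}{c_k+\sqrt t}. \tag{5}
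$$
*The differential order of $g$ is exactly $n-2$. In particular, every formula for $G$ made of algebraic operations, exponentials, logarithms, arctangents and indefinite integrals uses at least $n-2$ nonalgebraic operations.*

*Proof.* Insert (2) into (1). Let $X$ be the sum of the two terms of (2) with $l=0$. For these terms, we use
$$
(-\partial_AX)(A,tA)=-\frac d{dA}\{X(A,tA)\}+t(\partial_BX)(A,tA).
$$
The factor $E$ does not occur in $\partial_BX$. It also disappears when $\partial_A$ is applied to the terms with $k=0$. Therefore
$$
Z_\infty G=P_{n0}(0)+\sum_{\substack{k+l=n\\k,l\ge1}}\int_0^\infty\tilde P_{kl}\,e^{-(k+lt)A}\,dA
+\sum_{\substack{k+l=n-1\\k,l\ge1}}\int_0^\infty\tilde Q_{kl}\,E(A,tA)\,e^{-(k+lt)A}\,dA, \tag{6}
$$
where $\tilde Q_{kl}=(kQ_{kl}-\partial_AQ_{kl})(A,tA)$ and
$$
\tilde P_{kl}\in t^{\varepsilon_l/2}A^{-\varepsilon_n/2}\mathbb Q[t,A],\qquad
\tilde Q_{kl}\in t^{\varepsilon_l/2}A^{-\varepsilon_{n-1}/2}\mathbb Q[t,A].
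$$
By (3), the coefficient of the highest power $A^d$ in $\tilde Q_{kl}$ is a nonzero multiple of $t^{l(p+\beta)}(t-1)^{\beta kl}$. Thus it does not vanish at $t=-k/l$.

The substitution $y=vA$ in $E(A,tA)$ gives, for $c>0$,
$$
\int_0^\infty E(A,tA)e^{-cA}\,dA=\frac{\sqrt\pi}{c}\left(\sqrt{\frac t{c+t}}-\frac1{\sqrt{c+1}}\right), \tag{7}
$$
$$
\int_0^\infty A^{-1/2}E(A,tA)e^{-cA}\,dA=\frac2{\sqrt c}\left(\arctan\sqrt{\frac tc}-\arctan\frac1{\sqrt c}\right). \tag{8}
$$
Each further factor $A$ is obtained by applying $-\partial_c$, after which we set $c=k+lt$.

(i) Here $P_{n0}(0)=0$. Write $\rho_k$ for the $k$th radical in (4). The integral of $\tilde P_{kl}$ lies in $\sqrt\pi\rho_k\mathbb Q(t)$. For $k+l=n-1$, we have $c+t=k+(l+1)t$ and $c+1=k+1+lt$. By (7), the integral of $\tilde Q_{kl}$ therefore lies in $\sqrt\pi\rho_k\mathbb Q(t)+\sqrt\pi\rho_{k+1}\mathbb Q(t)$. Dividing by $Z_\infty$ gives (4).

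Fix $1\le k\le n-2$ and put $l=n-1-k$. Because of the factor $1/c$ in (7), the contributions of $\tilde Q_{kl}$ to $R_k$ and to $R_{k+1}$ both have a pole of order exactly $d+1$ at $-k/l$. All other contributions have poles only at $0$, at points $-i/(n-i)$, and at points $-i/(n-1-i)$ with $i\neq k$. None of these equals $-k/l$, since $n$ and $n-1$ are coprime. Hence $R_1,\dots,R_{n-1}$ are nonzero.

Each $\rho_k^2$ has a simple zero at $-k/(n-k)$ that is not a zero of the others. So the $\rho_k^2$ are independent modulo squares, and the $2^{n-1}$ choices of signs in (4) are distinct conjugates of $G$. An expression with $r$ square roots has degree at most $2^r$.

(ii) The integrals of $\tilde P_{kl}$ lie in $\mathbb Q(\sqrt t)$. Let $T$ be the difference of arctangents in (8), which equals $T_k$ at $c=c_k$. Since $c^{-1/2}\partial_cT\in\mathbb Q(\sqrt t,c)$, we have
$$
(-\partial_c)^j(c^{-1/2}T)-(1/2)_j\,c^{-j-1/2}T\in\mathbb Q(\sqrt t,c).
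$$
This gives (5). The term $A^d$ of $\tilde Q_{kl}$ produces a pole of $R_k$ at $-k/l$ that no lower term can cancel, so $R_k\ne0$.

Let $\mathcal K$ be the field of algebraic functions of $t$, and let $a_k$ be the coefficient of $T_k$ in (5). With $l=n-1-k$,
$$
T_k'=\frac1{2\sqrt{c_k}}\left\{\frac{k}{\sqrt t\,(c_k+t)}+\frac l{c_k+1}\right\}\in\mathcal K .
$$
Hence $g^{(j)}-\sum_k a_k^{(j+1)}T_k\in\mathcal K$ for all $j\ge0$. The functions $a_k'$ are nonzero rational multiples of independent radicals, so their Wronskian is nonzero. It follows that
$$
\mathcal K(g,g',\dots)=\mathcal K(T_1,\dots,T_{n-2}).
$$

By the theorem of Ostrowski [13], integrals of elements of $\mathcal K$ are algebraically independent over $\mathcal K$ unless a nontrivial combination with constant coefficients lies in $\mathcal K$. In such a combination, let $k$ be the largest index that occurs. At $t=-(k+1)/(n-1-k)$, the function $T_k'$ has a simple pole, while every $T_i'$ with $i<k$ is holomorphic. The combination thus has a logarithmic singularity and is not algebraic. Hence the differential order is $n-2$. ∎

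**Remark.** For $\beta=1,2,4$, these formulas can be computed with a number of rational operations polynomial in $m$. Indeed, by the formulas of Andréief and de Bruijn [3], $Z$ is a determinant or Pfaffian of order at most $2n$. Its entries are polynomials of degree $O(m)$ in the five quantities $\sqrt A,\sqrt B,e^{-A},e^{-B},E$. It can be expanded by interpolation and integrated term by term as above.

## 4. Lower bound for non-integer β

Let $n\ge3$ and $\beta>0$, and put
$$
\theta=\beta/2,\qquad D=n(n-1)/2,\qquad(\alpha_0,\alpha_1,\alpha_2)=(m-n+1,\,2,\,2).
$$
We index $\mathbb C^D$ by the triples $\nu=(\nu_0,\nu_1,\nu_2)$ of nonnegative integers with sum $n-2$, and write $e_0,e_1,e_2$ for the unit triples. For distinct $b,c\in\{0,1,2\}$, define $\Omega_{bc}=\Omega_{cb}$ by
$$
\begin{aligned}
(\Omega_{bc}\varphi)(\nu)=\gamma_{bc}\varphi(\nu)&+\nu_c(\alpha_b+\nu_b)\{\varphi(\nu)-\varphi(\nu+e_b-e_c)\}\\
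&+\nu_b(\alpha_c+\nu_c)\{\varphi(\nu)-\varphi(\nu-e_b+e_c)\},
\end{aligned}
$$
where $\gamma_{01}=\gamma_{02}=\alpha_0$ and $\gamma_{12}=2$. Put $\Omega=\Omega_{01}+\Omega_{02}+\Omega_{12}$. Let $\Pi_r$ be the projection onto the coordinates with $(\nu_1+1)/(\nu_2+1)=r$.

**Lemma 3.** *For every $\beta>0$, the function $t\,g(t)$ is the component $\nu=(n-2,0,0)$ of a solution of*
$$
Y'=\theta\left\{\frac{\Omega_{02}}t+\frac{\Omega_{12}}{t-1}-\sum_r\frac{\Pi_r\Omega}{t+r}\right\}Y. \tag{9}
$$

The proof is in the Appendix. Systems of this kind for a single eigenvalue go back to Davis [6]. Ours is an integral transform of a Knizhnik–Zamolodchikov system of the type studied by Felder et al. [9].

Write (9) as $Y'=\theta\sum_aM_a(t-a)^{-1}Y$. The matrix at infinity is $M_\infty=-\sum_aM_a=\Omega_{01}$. None of these matrices depends on $\beta$.

**Lemma 4.** *(i) The eigenvalues of each $M_a$, including $M_\infty$, are integers that are all nonnegative or all nonpositive. The sum of their absolute values over all $a$ is at most $2Dmn$.*

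*(ii) The matrices $M_a$ generate the Lie algebra $\mathfrak{gl}_D$.*

*Proof.* (i) Fix the coordinate of $\nu$ other than $b$ and $c$. On this line, $\Omega_{bc}$ maps $\nu_b^j$ to $\{\gamma_{bc}+j(j+\alpha_b+\alpha_c-1)\}\nu_b^j$ plus terms of lower degree. So its eigenvalues are positive integers.

Put $(j,k,l)=(\nu_0,\nu_1+1,\nu_2+1)$. The off-diagonal entries of $\Omega$ change $(k,l)$ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$, and so they change $k/l$. Thus $\Pi_r\Omega\Pi_r$ is diagonal, and the nonzero eigenvalues of $\Pi_r\Omega$ are the entries
$$
\Omega_{\nu\nu}=\alpha_0(k+l)+2(jk+jl+kl)\le\alpha_0n+n(n-1)=mn
$$
with $k/l=r$. The total of the absolute values is $2\operatorname{tr}\Omega\le2Dmn$.

(ii) Only $\nu^*=(0,n-2,0)$ has $k/l=n-1$, so $\Pi=\Pi_{n-1}$ has rank one. The matrix $\Omega$ is strictly diagonally dominant and hence invertible. A subspace stable under all $M_a$ is therefore stable under all $\Omega_{bc}$ and under $\Pi$. Consequently, either it or its annihilator contains the coordinate vector at $\nu^*$.

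On each of its lines, $\Omega_{bc}$ is tridiagonal with nonzero off-diagonal entries. Starting from the endpoint $\nu^*$, the powers of $\Omega_{12}$ thus generate all coordinate vectors with $\nu_0=0$. Starting from these, the powers of $\Omega_{01}$ generate all the others. The same holds for the transposes. Hence the Lie algebra $\mathfrak g$ generated by the $M_a$ acts irreducibly.

It contains the rank-one idempotent $\Pi\Omega/\Omega_{\nu^*\nu^*}=v\otimes\phi$. Decompose $\mathfrak g$ under $\operatorname{ad}(v\otimes\phi)$. The eigenspace for $-1$ is $U\otimes\phi$ with $U\subset\ker\phi$. The eigenspace for $1$ maps $\mathbb C^D$ into $\mathbb Cv$, and the eigenspace for $0$ preserves $\mathbb Cv$ and $U$. So $\mathbb Cv+U$ is stable, and $U=\ker\phi$. Dually, $\mathfrak g$ contains every $v\otimes\psi$ with $\psi(v)=0$. These matrices, together with $U\otimes\phi$ and $v\otimes\phi$, generate $\mathfrak{gl}_D$. ∎

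Call a function *solvable in order $r$* if it lies in the last field of a finite tower of differential fields of meromorphic functions on a disc, of the following kind. The tower starts at $\mathbb C(t)$. Each step is either algebraic, or adjoins all solutions of a homogeneous linear differential equation of order at most $r$ over the preceding field.

Order $2$ already allows elementary functions, indefinite integrals, Gauss hypergeometric and Bessel functions, and their compositions. Singer [17] studied this notion through Galois groups. For the Galois correspondence, we refer to van der Put and Singer [14, Chapter 1].

**Theorem 3.** *Let $m\ge n\ge3$. Suppose that $\beta>0$ is irrational, or is rational with reduced denominator greater than $mn^5$. Then the differential Galois group $\mathcal G$ of (9) contains $\mathrm{SL}_D$. The differential order of $g$ is exactly $D=n(n-1)/2$, and $g$ is not solvable in order $D-1$.*

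*Proof.* By assumption, $j\theta$ is not an integer for $1\le j\le mn^5$. Let $\Phi(t)$ be a fundamental matrix of (9) that equals the identity at a base point.

*Step 1. A subspace $\mathcal S\subset\mathfrak{gl}_D$ stable under conjugation by $\mathcal G$ is an ideal.* We use the classical relation of Fuchs between exponents and degree. The space $\Phi\mathcal S\Phi^{-1}$ consists of solutions of
$$
X'=\theta\sum_a\frac{[M_a,X]}{t-a},
$$
and it is stable under monodromy. The exterior product $\xi$ of a basis has moderate growth and is multiplied by a constant along every loop. Hence
$$
\xi=q(t)\prod_a(t-a)^{\mu_a},
$$
where $q$ is a polynomial vector with $q(a)\ne0$ at each finite singular point. Put $\mu_\infty=-\deg q-\sum_a\mu_a$.

Comparing leading terms shows that each $\mu_a$, including $\mu_\infty$, is an eigenvalue of $\theta\operatorname{ad}M_a$ on the exterior power. Thus $\mu_a/\theta$ is the sum of a subset of the $D^2$ differences of the eigenvalues $\lambda_i$ of $M_a$. Since the $\lambda_i$ have a common sign, $|\mu_a/\theta|\le D\sum_i|\lambda_i|$. By Lemma 4(i),
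$$
\deg q=j\theta\quad\text{for an integer $j$ with}\quad |j|\le2D^2mn\le mn^5 .
$$
Therefore $j=0$ and $q$ is constant. This means that $\Phi\mathcal S\Phi^{-1}$ does not depend on $t$. Differentiating shows that $\mathcal S$ is stable under every $\operatorname{ad}M_a$. By Lemma 4(ii), it is an ideal, so it either consists of scalars or contains $\mathfrak{sl}_D$.

*Step 2. $\mathcal G$ contains $\mathrm{SL}_D$.* Apply Step 1 to the Lie algebra of $\mathcal G$. It remains to exclude the case in which $\mathcal G$ is finite modulo scalars.

At $t=-(n-1)$, the residue has rank one and the nonintegral eigenvalue $-\theta\Omega_{\nu^*\nu^*}$. The local monodromy is therefore a complex reflection $\tau$. Its order exceeds $5$, because $5\Omega_{\nu^*\nu^*}\le mn^5$.

If $\mathcal G$ is finite modulo scalars, then $\tau$ has finite order. Its conjugates generate a group that is finite modulo scalars and has finitely many determinants. This group is finite, and we may take it to be unitary.

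Two distinct conjugates act on the plane spanned by their root lines and fix its orthogonal complement. Their images in $\mathrm{PGL}_2$ have order greater than $5$ and generate a finite group. By the classification of such groups, this group is cyclic or dihedral, and both images lie in its cyclic part. So the two reflections have the same eigenlines in the plane and commute.

The span of the conjugates of $\tau$ is then a commutative, nonscalar subspace stable under $\mathcal G$. This contradicts Step 1.

*Step 3. Consequences for $g$.* The map sending a solution of (9) to its component $(n-2,0,0)$ commutes with $\mathcal G$ and is nonzero. It is injective by irreducibility. The stabilizer of $g$ is thus the stabilizer of a nonzero vector, and has codimension $D$ in $\mathcal G$. By the Galois correspondence, the differential order of $g$ is $D$.

Now consider a tower that defines solvability in order $D-1$. At an algebraic step, the Galois group of (9) is replaced by a subgroup of finite index. At any other step, it is replaced by a normal subgroup of codimension at most $(D-1)^2<\dim\mathrm{SL}_D$. Since $\mathfrak{sl}_D$ is simple, the group still contains $\mathrm{SL}_D$ over the last field. It does not fix $g$, so $g$ is not in that field. ∎

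By Lemma 3, the differential order is at most $D$ for every $\beta>0$. The bound in Theorem 3 is therefore the largest possible.

**Corollary 2.** *Let $\beta>0$. The function $G$ is elementary for all $m\ge n\ge2$ if and only if $\beta$ is an integer.*

*Proof.* Theorems 1 and 2 cover integer $\beta$, and Theorem 3 covers irrational $\beta$. Let $\beta$ be rational and not an integer. Take $n=2$, and choose $m>2$ with $\theta m\in\mathbb Z$. With $z=(t-1)^2/(t+1)^2$, the function $G$ is proportional to
$$
\int_0^zx^{a-1}(1-x)^{b-1}dx,\qquad a=\theta+\tfrac12,\quad b=\theta(m-1).
$$
By Chebyshev's theorem [15], for rational $a$ and $b$ this integral is elementary only if $a$, $b$ or $a+b$ is an integer. None of them is. ∎

**Example 1.** The hypothesis of Theorem 3 cannot be weakened to $\beta\notin\mathbb Z$. For $(\beta,m,n)=(1/10,22,3)$, we have $p=0$, and Euler's integral gives
$$
g(t)\propto\frac{(t-1)^{13/10}}{(t+2)^{33/10}}\;{}_2F_1\!\left(\frac{33}{10},\frac{11}{10};\frac{11}5;\frac{1-t}{t+2}\right).
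$$
For $j=1,3,7,9$, the fractional part of $2j/10$ lies strictly between those of $j/10$ and $3j/10$. By the interlacing criterion of Beukers and Heckman [2], this density is algebraic.

## 5. Numerical examples

This section evaluates the integrals of Section 3 for $\beta=1$, with one example of each type.

**Example 2** ($m=10$, $n=3$). This is the singular case tabulated in [16, Table 1(a)]. Theorem 1 gives a rational function of degree $24$:
$$
G(t)=h(1/t)-h(t),\qquad
h(t)=\frac{1024(t-1)^2(2t^6+27t^5+142t^4+330t^3+126t^2+32t+4)}{(t+2)^{12}} .
$$
Table 1 shows the probabilities that this formula assigns to the upper percentage points reported there. It agrees with the simulated points. The $0.95$ point from the series truncated at degree $25$ gives a test of size $0.039$.

**Table 1.** Values of $F(x)=G(1/(1-x))$ at the percentage points of [16].

| Nominal level | Simulated point $x$ | $F(x)$ | Truncated-series point $x$ | $F(x)$ |
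|---|---|---|---|---|
| 0.90 | 0.885 | 0.901 | 0.888 | 0.907 |
| 0.95 | 0.910 | 0.950 | 0.917 | 0.961 |

**Example 3** ($m=n=3$). The squared condition number of a real $3\times3$ Gaussian matrix has the algebraic distribution function
$$
G(t)=\frac{(t-1)^2}{(t+1)^3}\left\{\frac{\sqrt t\,(t^2+8t+11)}{(t+2)^{3/2}}-\frac{11t^2+8t+1}{(2t+1)^{3/2}}\right\}.
$$

**Example 4** ($m=n=4$). This is the smallest transcendental case. We have
$$
G(t)=\left(\frac{t-1}{t+1}\right)^3+h(1/t)-h(t),
$$
where
$$
\begin{aligned}
h(t)={}&\frac{\sqrt t\,(8t^5+8t^4-23t^3+751t^2+1951t-103)}{2(t+2)^4(t+3)^2}
+\frac{t(t-1)^2(160t^3+561t^2+674t+279)}{4(t+1)^4(t+2)^4}\\
&+\frac{105\sqrt t\,(t-1)^2}{2(t+2)^{9/2}}\arctan\frac{(\sqrt t-1)\sqrt{t+2}}{t+2+\sqrt t}.
\end{aligned}
$$
For instance, the condition number is at most $2$ with probability $G(4)\approx0.00108$. By Theorem 2(ii), the two arctangents in $G$ cannot be replaced by one.

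## Appendix. Proof of Lemma 3

Put $(z_0,z_1,z_2)=(0,A,B)$ and $v_c(y)=1/(y-z_c)$. For $y\in[A,B]^{n-2}$, let
$$
\Theta=(AB)^{\theta\alpha_0}(B-A)^{2\theta}e^{-A-B}\prod_i\Big(e^{-y_i}\prod_{c=0}^2|y_i-z_c|^{\theta\alpha_c}\Big)\prod_{i<j}|y_i-y_j|^{2\theta}.
$$
Given $\nu$, assign the colour $c$ to $\nu_c$ of the variables, write $c(i)$ for the colour of $y_i$, and define
$$
I_\nu(A,B)=\int_{[A,B]^{n-2}}\Theta\prod_iv_{c(i)}(y_i)\,dy .
$$
Then $I_{(n-2,0,0)}$ is a constant multiple of $AB$ times the joint density of the extreme eigenvalues. We claim that, for $c=1,2$,
$$
\partial_{z_c}I_\nu=-(\nu_c+1)I_\nu+\theta\sum_{b\ne c}\frac{(\Omega_{bc}I)_\nu}{z_c-z_b}. \tag{10}
$$
Both sides are holomorphic in $\theta$ for $\Re\theta>0$, so we may assume that $\theta$ is large. The integrand, extended by zero, is then continuously differentiable.

Apply $\partial_{z_c}+\sum_{c(i)=c}\partial_{y_i}$ to the integrand. The derivatives in $y$ integrate to zero, and the factors $v_{c(i)}(y_i)$ are annihilated. On $\log\Theta$, the operator gives
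$$
-(\nu_c+1)+\theta\sum_{b\ne c}\Bigg\{\frac{\gamma_{bc}}{z_c-z_b}+\alpha_b\sum_{c(i)=c}v_b(y_i)-\alpha_c\sum_{c(j)=b}v_c(y_j)+\sum_{\substack{c(i)=c\\c(j)=b}}\frac2{y_i-y_j}\Bigg\}.
$$
For the two single sums, use $v_bv_c=(v_c-v_b)/(z_c-z_b)$. For the double sum, symmetrize in $y_i$ and $y_j$ and use
$$
\frac{v_c(y_i)v_b(y_j)-v_c(y_j)v_b(y_i)}{y_i-y_j}=-\frac{(v_c-v_b)(y_i)\,(v_c-v_b)(y_j)}{z_c-z_b}.
$$
After integration, and apart from the factor $\theta/(z_c-z_b)$, the three sums contribute
$$
\alpha_b\nu_c(I_\nu-I_{\nu+e_b-e_c}),\qquad
\alpha_c\nu_b(I_\nu-I_{\nu-e_b+e_c}),\qquad
\nu_b\nu_c(2I_\nu-I_{\nu+e_b-e_c}-I_{\nu-e_b+e_c}).
$$
This proves (10).

Let $K=\operatorname{diag}(\nu_1+1)$, $\Lambda=\operatorname{diag}(\nu_2+1)$ and $J(A,t)=I(A,tA)$. By (10),
$$
A\,\partial_AJ=\{\theta\Omega-A(K+t\Lambda)\}J,\qquad
\partial_tJ=\left\{\frac{\theta\Omega_{02}}t+\frac{\theta\Omega_{12}}{t-1}-A\Lambda\right\}J .
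$$
The vector $J$ is $O(A^{\theta mn})$ as $A\to0$ and decays exponentially as $A\to\infty$. Put $Y=\int_0^\infty J\,dA/A$. Its component $(n-2,0,0)$ is a nonzero constant multiple of $t\,g(t)$.

Integrating the first equation against $dA/A$ gives $(K+t\Lambda)\int_0^\infty J\,dA=\theta\Omega Y$. Integrating the second then gives (9), since $\Lambda(K+t\Lambda)^{-1}=\sum_r\Pi_r/(t+r)$. ∎
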